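\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}[section]

\begin{document}

\title{The sharp convergence rate of the inexact steepest descent method for quasi-convex polynomial criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
In this paper, we determine how fast the inexact steepest descent method with Armijo's rule converges when the criteria are nonconstant quasi-convex polynomials on $\mathbb{R}^n$. Let $D$ be the largest product of the degrees of at most $n$ criteria, at most one of which has odd degree. Every infinite sequence of the method that has an accumulation point converges to it, with error $O(k^{-1/(D-2)})$ if $D\geq3$ and linearly if $D=2$. For every dimension and every list of degrees with $D\geq3$, we give a problem on which, from some starting point, even exact directions produce an error of precisely this order. In particular, the worst-case rate for $m$ convex quadratic criteria, $2\leq m\leq n$, is $k^{-1/(2^m-2)}$.

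\section{Introduction}

The steepest descent method for multicriteria optimization goes back to Mukai \cite{Mukai} and to Fliege and Svaiter \cite{FS}, who showed that its accumulation points are critical. Convergence of the whole sequence was obtained for convex problems by Gra\~na Drummond and Svaiter \cite{GS}, and for quasi-convex problems with exact directions by Bento, Ferreira and Oliveira \cite{BFO}. Bento, Cruz Neto, Oliveira and Soubeyran \cite{BCOS} then allowed relative errors in the quasi-convex case. They assume that the directions are scalarization compatible and that some point dominates all the iterates, and their theorem gives no rate. Later work established linear convergence under strong convexity or under an assumed inequality of \L ojasiewicz type, as well as sublinear bounds for function values and criticality measures (see Fliege et al.\ \cite{FVV}, Tanabe et al.\ \cite{TFY} and Wang et al.\ \cite{WWL}). Lower bounds for the criticality measure appear in Sampaio \cite{Sampaio}.

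To our knowledge, the worst-case rate of the iterates themselves has not been determined, even for convex quadratic criteria. We find it for all nonconstant quasi-convex polynomial criteria. It depends on one integer $D$: the largest product of the degrees of at most $n$ criteria, at most one of these degrees being odd. When $D\geq3$, every infinite sequence with an accumulation point converges with error $O(k^{-1/(D-2)})$, whether or not its directions are scalarization compatible. We show by an example that this exponent cannot be improved for any dimension or any list of degrees with $D\geq 3$. This is therefore the best rate that can be added to the theorem of \cite{BCOS} for polynomials. For ten convex quadratics in $\mathbb{R}^{10}$ it is $k^{-1/1022}$.

The closest earlier results are the H\"older error bounds of Wang and Pang \cite{WP} for convex quadratic systems, and of Li \cite{Li} and Borwein et al.\ \cite{BLY} for convex polynomials. Our example uses the chain of polynomials that is classical in that subject; see \cite{WP,BLY} and Koll\'ar \cite{Kollar}. What has to be proved here is that the method follows the chain all the way to its most degenerate point. For the upper bound, those error bounds do not apply directly: they assume convexity, and they involve the \emph{largest} residual of the system, whereas we need the \emph{smallest}. We prove instead a gradient inequality for the smallest residual, with the optimal exponent $1-1/D$. The passage from such an inequality to a rate follows Absil et al.\ \cite{AMA} and Attouch and Bolte \cite{AB}.

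The paper is arranged as follows. Section~\ref{sec:self} poses the question within the behavioral model of \cite{BCOS}. Section~\ref{sec:problem} states the problem and collects properties of quasi-convex polynomials. Section~\ref{sec:method} recalls the method. Section~\ref{sec:conv} contains the gradient inequality, the upper bound and the lower bound. Section~\ref{sec:var} interprets the example in the behavioral model.

\section{The Settling Time in Self Regulation}\label{sec:self}

In \cite{BCOS}, a point $x$ is the situation of an agent, and each criterion measures one of the agent's unsatisfied needs. At every step the agent accepts a direction that is good enough, and makes a change that reduces all needs. The convergence theorem says that this process settles at a situation where no further local exploration is worthwhile.

We ask how long the settling takes, and how this depends on the number of needs. With a single convex quadratic need that has a minimizer, the agent approaches the final situation geometrically. We shall see that two such needs can already destroy this behavior, and that each further one roughly halves the worst-case exponent, as long as there are at least as many variables as needs.

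\section{The Polynomial Multicriteria Problem}\label{sec:problem}

In this section, we fix the notation, define $D$, and record what we need about a single quasi-convex polynomial.

Let $I:=\{1,\ldots,m\}$ and $F=(f_1,\ldots,f_m):\mathbb{R}^n\to\mathbb{R}^m$. The symbols $\preceq$ and $\prec$ denote weak and strict inequality in every component. We wish to minimize $F$ in the Pareto sense. A vector $v$ is a \emph{descent direction} at $x$ if $\langle\nabla f_i(x),v\rangle<0$ for all $i\in I$, and $x$ is a \emph{critical Pareto point} if it has no descent direction.

A function $f$ is \emph{quasi-convex} if its maximum over each segment is attained at an endpoint. If it is also differentiable, then
\begin{equation}\label{eq:qc}
f(y)\leq f(x)\quad\Longrightarrow\quad\langle\nabla f(x),x-y\rangle\geq0.
\end{equation}
The next assumption is in force throughout the paper.

\medskip
\noindent{\bf Assumption P.} Each $f_i$ is a quasi-convex polynomial of degree $d_i\geq1$.
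\medskip

Constant criteria are excluded because they make every point critical.

\begin{definition}\label{def:D}
We denote by $D$ the maximum of $\prod_{i\in J}d_i$ over the nonempty sets $J\subset I$ that have at most $n$ elements and contain at most one index $i$ with $d_i$ odd.
\end{definition}

For instance, if all the degrees equal the same even number $d$, then $D=d^{\min\{m,n\}}$. Given a degree $d$, we write
\[
\hat d:=d\quad\text{if $d$ is even},\qquad \hat d:=1\quad\text{if $d$ is odd}.
\]
The first two items of the next lemma are known; see Bank and Mandel \cite{BM} and Ahmadi et al.\ \cite{AOPT}, respectively. We include their short proofs.

\begin{lemma}\label{lem:poly}
Let $f$ be a quasi-convex polynomial of degree $d\geq1$. Let $V$ be the span of $\{\nabla f(x):x\in\mathbb{R}^n\}$ and $P$ the orthogonal projection onto $V$, so that $f=f\circ P$. Then:
\begin{itemize}
\item[i)] if $f$ is constant on a line with direction $u$, then $Pu=0$;
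\item[ii)] if $d$ is odd, then $\dim V=1$.
\end{itemize}
Moreover, for each $R>0$ there is $c>0$ such that, whenever $\|x\|,\|y\|\leq R$:
\begin{itemize}
\item[iii)] $\max_{[x,y]}f-\min_{[x,y]}f\geq c\|P(x-y)\|^d$;
\item[iv)] if $f(y)\leq f(x)$, then $\langle\nabla f(x),x-y\rangle\geq c\|\nabla f(x)\|\,\|P(x-y)\|^{\hat d}$.
\end{itemize}
\end{lemma}
\begin{proof}
For item $i$, let $f$ be constant on $x+\mathbb{R}u$ and take any $y$. The closed convex set $\{f\leq\max\{f(x),f(y)\}\}$ contains that line and $y$, so it contains $y+\mathbb{R}u$. Hence the polynomial $t\mapsto f(y+tu)$ is bounded above. If it were nonconstant, it would tend to $-\infty$ at both ends, which quasi-convexity forbids. Thus $\langle\nabla f(y),u\rangle=0$ for all $y$.

For item $ii$, let $H$ be the homogeneous part of $f$ of degree $d$. If $H(u)>0$, the quasi-convex function $t\mapsto f(x+tu)$ tends to $-\infty$ as $t\to-\infty$, and is therefore nondecreasing. So $\langle\nabla f(x),u\rangle\geq0$ for all $x$. The reverse inequality holds for all $x$ if $H(u)<0$. If two gradients were linearly independent, their inner products with $u$ would have strictly opposite signs for all $u$ in a nonempty open set. Then $H$ would vanish on that set, which is impossible.

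For the remaining items we may assume that $r:=\|P(y-x)\|>0$. With $u:=P(y-x)/r$, Taylor's formula gives
\[
f(x+t(y-x))-f(x)=f(x+tru)-f(x)=\sum_{j=1}^d a_j(x,u)\,r^jt^j .
\]
By item $i$ and compactness, $\max_j|a_j(x,u)|$ has a positive lower bound over $\|x\|\leq R$ and unit vectors $u\in V$. On polynomials of degree at most $d$ that vanish at $0$, the oscillation over $[0,1]$ and the largest absolute value of a coefficient are equivalent norms. Since $r\leq2R$, item $iii$ follows.

If $d$ is odd, item $iv$ follows from item $ii$ and (\ref{eq:qc}). Let $d$ be even. The maximum of $f$ on $[x,y]$ is $f(x)$, so item $iii$ gives $z\in[x,y]$ with $f(z)\leq f(x)-cr^d$. As $f$ is Lipschitz on bounded sets, $f\leq f(x)$ on the ball with center $z$ and radius $c'r^d$, where $c'>0$ depends only on $f$ and $R$. Applying (\ref{eq:qc}) to $y$ and to the points of this ball, we obtain
\[
\langle\nabla f(x),x-y\rangle\geq\langle\nabla f(x),x-z\rangle\geq c'r^d\|\nabla f(x)\|. \qedhere
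\]
\end{proof}

\section{The Inexact Steepest Descent Method}\label{sec:method}

In this section, we recall the method of \cite{FS}, in the form studied in \cite{BCOS}.

The \emph{steepest descent direction} $v(x)$ is the minimizer of
\[
v\longmapsto\max_{i\in I}\langle\nabla f_i(x),v\rangle+\tfrac12\|v\|^2 .
\]
We use the following standard facts (see \cite{FS} and \cite[Section 4]{BCOS}). The minimum value is $-\frac12\|v(x)\|^2$. The map $v(\cdot)$ is continuous and vanishes exactly at the critical Pareto points. The vector $-v(x)$ is the element of least norm in the convex hull of the gradients. Equivalently, $v(x)$ is the only vector $u$ for which there are weights $w_i\geq0$ with sum $1$ and
\begin{equation}\label{eq:char}
u=-\sum_{i\in I}w_i\nabla f_i(x),\qquad\langle\nabla f_i(x),u\rangle\leq-\|u\|^2,\quad i\in I.
\end{equation}
Equality then holds for each $i$ with $w_i>0$.

\begin{definition}
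Let $\sigma\in[0,1)$. We call $v$ a $\sigma$-approximate direction at $x$ if
\begin{equation}\label{eq:approx}
\langle\nabla f_i(x),v\rangle\leq-\tfrac12\|v\|^2-\tfrac12(1-\sigma)\|v(x)\|^2,\qquad i\in I.
\end{equation}
It is scalarization compatible if $-v$ is a convex combination of the gradients at $x$.
\end{definition}

The exact direction $v(x)$ is scalarization compatible, and it is $\sigma$-approximate for every $\sigma$.

\begin{method}\label{method}
\hfill

\noindent
{\sc Initialization.} Fix $\beta\in(0,1)$, $\sigma\in[0,1)$ and $x^0\in\mathbb{R}^n$.\\
{\sc Stop criterion.} Terminate when $v(x^k)=0$.\\
{\sc Iterative step.} Choose a $\sigma$-approximate direction $v^k$ at $x^k$. Let $t_k$ be the largest $t\in\{1,1/2,1/4,\ldots\}$ with
\begin{equation}\label{eq:armijo}
f_i(x^k+tv^k)\leq f_i(x^k)+\beta t\langle\nabla f_i(x^k),v^k\rangle,\qquad i\in I,
\end{equation}
and put $x^{k+1}:=x^k+t_kv^k$.
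\end{method}

\begin{lemma}\label{lem:step}
At each iteration of Method~\ref{method}:
\begin{itemize}
\item[i)] $\|v^k\|\leq2\|v(x^k)\|$;
\item[ii)] if the gradients are $L$-Lipschitz on $[x^k,x^k+v^k]$, then (\ref{eq:armijo}) holds for all $t\in(0,1]$ with $Lt\leq1-\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
Averaging (\ref{eq:approx}) with the weights in (\ref{eq:char}) gives $\frac12\|v^k\|^2\leq\langle v(x^k),v^k\rangle$, which proves item $i$. Item $ii$ follows from
\[
f_i(x^k+tv^k)-f_i(x^k)\leq t\langle\nabla f_i(x^k),v^k\rangle+\tfrac12Lt^2\|v^k\|^2\leq t(1-Lt)\langle\nabla f_i(x^k),v^k\rangle,
\]
where the last step uses (\ref{eq:approx}).
\end{proof}

\section{Convergence Rate Analysis}\label{sec:conv}

In this section, we first bound $\|v(x)\|$ from below by a power of the smallest residual. We then deduce the rate, and finally show that it is attained.

\subsection{A Gradient Inequality}

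For a quasi-convex function, $\langle\nabla f(x),x-y\rangle$ can be far smaller than $f(x)-f(y)$, since the gradient may vanish at points that are not minimizers. The next lemma provides a substitute for the convexity inequality along an analytic arc. Its test vector $h$ depends only on the arc, so it serves all the criteria at once.

For nonnegative functions of $\tau$, we write $A\lesssim B$, or $B\gtrsim A$, if $A\leq CB$ for some constant $C$ and all small $\tau>0$.

\begin{lemma}\label{lem:arc}
Let $f$, $d$ and $P$ be as in Lemma~\ref{lem:poly}, with $f(0)=0$. Let $\gamma$ be a curve in $\mathbb{R}^n$, analytic near $0$, with $\gamma(0)=0$ and $\phi(\tau):=f(\gamma(\tau))>0$ for small $\tau>0$. Put
\[
h(\tau):=\int_0^1\big(\gamma(\tau)-\gamma(\lambda\tau)\big)\,d\lambda,\quad r(\tau):=\|P\gamma(\tau)\|,\quad E(\tau):=\langle\nabla f(\gamma(\tau)),h(\tau)\rangle .
\]
Then:
\begin{itemize}
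\item[i)] $\|Ph\|\lesssim r$;
\item[ii)] $E\gtrsim\phi$;
\item[iii)] $E\gtrsim\|\nabla f(\gamma)\|\,r^{\hat d}$;
\item[iv)] $E\gtrsim r\,\phi^{1-1/d}$.
\end{itemize}
\end{lemma}
\begin{proof}
The functions $\phi$ and $P\gamma$ are analytic, vanish at $0$, and are not identically zero. Hence $\phi$ is increasing for small $\tau>0$, with
\[
\tau\phi'(\tau)\gtrsim\phi(\tau),\qquad\phi(2\tau)\lesssim\phi(\tau).
\]
Also $P\gamma(\tau)=\tau^qp+O(\tau^{q+1})$ for some $q\geq1$ and $p\neq0$, which gives item $i$.

By Gaussian elimination, the space of functions spanned by the coordinates of $\gamma$ has a basis $u_j(\tau)=\tau^{a_j}+O(\tau^{a_j+1})$, $j=1,\ldots,l$, with $1\leq a_1<\cdots<a_l$. Write $\gamma=\sum_ju_jb_j$ with $b_j\in\mathbb{R}^n$, and set
\[
\mu_j(\tau):=\tau^{a_j}\langle\nabla f(\gamma(\tau)),b_j\rangle,\qquad M(\tau):=\sum_{j=1}^l|\mu_j(\tau)|.
\]
The derivatives $\gamma^{(\nu)}$ satisfy, uniformly in $t\in[0,2\tau]$,
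\begin{equation}\label{eq:M}
\tau^\nu\,\big|\langle\nabla f(\gamma(\tau)),\gamma^{(\nu)}(t)\rangle\big|\lesssim M(\tau),\qquad\nu=0,1,2.
\end{equation}
Moreover, uniformly in $\lambda\in[0,1]$,
\[
\langle\nabla f(\gamma(\tau)),\gamma(\tau)-\gamma(\lambda\tau)\rangle=\sum_{j=1}^l\mu_j(\tau)(1-\lambda^{a_j})+O(\tau M(\tau)).
\]
The left side is nonnegative by (\ref{eq:qc}), because $\phi$ is increasing. So its integral $E(\tau)$ equals its norm in $L^1[0,1]$. Since the functions $1-\lambda^{a_j}$ are linearly independent, we conclude that $E\gtrsim M$.

It now suffices to prove the last three items with $M$ in place of $E$. Taking $\nu=1$ and $t=\tau$ in (\ref{eq:M}) gives $M\gtrsim\tau\phi'\gtrsim\phi$, which is item $ii$. Taking $\nu=0$ and $t=\tau$, and using item $iv$ of Lemma~\ref{lem:poly} with $y=0$, gives item $iii$.

For item $iv$, Taylor's formula and (\ref{eq:M}) with $\nu=2$ provide constants $c_1,C_1>0$ such that, for small $\tau$ and all $\theta\in(0,1]$,
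\[
\langle\nabla f(\gamma(\tau)),\gamma((1+\theta)\tau)-\gamma(\tau)\rangle\geq c_1\theta\phi(\tau)-C_1\theta^2M(\tau).
\]
Take $\theta:=c_2\phi(\tau)/M(\tau)$, with a constant $c_2>0$ so small that $\theta\leq1$ and the right side is positive. Put $x:=\gamma(\tau)$ and $y:=\gamma((1+\theta)\tau)$. Every $z\in[x,y]$ other than $x$ satisfies $\langle\nabla f(x),z-x\rangle>0$, and hence $f(z)>f(x)$ by (\ref{eq:qc}). Also $f(z)\leq f(y)$ by quasi-convexity. Thus the oscillation of $f$ on $[x,y]$ is at most $f(y)\leq\phi(2\tau)\lesssim\phi(\tau)$.

On the other hand, $\langle p,P\gamma'(t)\rangle\gtrsim\tau^{q-1}$ for $t\in[\tau,2\tau]$, so $\|P(y-x)\|\gtrsim\theta\tau^q\gtrsim\theta r$. Item $iii$ of Lemma~\ref{lem:poly} now yields $(\theta r)^d\lesssim\phi$. Substituting the value of $\theta$, we get $M\gtrsim r\phi^{1-1/d}$.
\end{proof}

We shall use the curve selection lemma \cite[Proposition 8.1.13]{BCR}: if a point $a$ lies in the closure of a semi-algebraic set $A$, then there is an analytic curve on $(-1,1)$ that takes the value $a$ at $0$ and maps $(0,1)$ into $A$.

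\begin{theorem}\label{thm:grad}
Under Assumption P, for every $\bar x\in\mathbb{R}^n$ there are $c,\rho>0$ such that
\begin{equation}\label{eq:grad}
\|v(x)\|\geq c\Big(\min_{i\in I}\big(f_i(x)-f_i(\bar x)\big)\Big)^{1-1/D}
\end{equation}
whenever $\|x-\bar x\|<\rho$ and $F(\bar x)\prec F(x)$.
\end{theorem}
\begin{proof}
We may assume that $\bar x=0$ and $F(0)=0$. Put $g:=\min_if_i$. If the statement fails, then $(0,0)$ lies in the closure of
\[
\{(x,\delta):\ \delta>0,\ g(x)>0,\ \|v(x)\|^D<\delta\,g(x)^{D-1}\},
\]
which is semi-algebraic by the Tarski--Seidenberg theorem. Hence there is an analytic curve $\gamma$ with $\gamma(0)=0$ along which, as $\tau\downarrow0$,
\begin{equation}\label{eq:small}
0<g\leq1,\qquad\|v\|=o(g^{1-1/D}).
\end{equation}
Here and below, all functions are evaluated at $\gamma(\tau)$. Let $V_i$, $P_i$, $r_i$ and $E_i$ be the objects that Lemmas~\ref{lem:poly} and \ref{lem:arc} attach to $f_i$. Note that $r_i>0$ and $E_i>0$ for small $\tau>0$.

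Write $-v=\sum_iw_i\nabla f_i$ as in (\ref{eq:char}), and put $\omega_i:=w_i\|\nabla f_i\|$. Number the criteria so that
\[
w_1\geq1/m,\qquad\omega_2\geq\omega_3\geq\cdots\geq\omega_m,
\]
and set $\omega_{m+1}:=0$. The numbering may depend on $\tau$. As there are finitely many numberings, the constants below can be chosen independently of it.

Let $W_0:=\{0\}$ and, for $j\in I$,
\[
W_j:=V_1+\cdots+V_j,\qquad J_j:=\{i\leq j:W_i\neq W_{i-1}\},\qquad D_j:=d_1\prod_{i\in J_j\setminus\{1\}}\hat d_i .
\]
The set $J_m$ contains $1$ and has at most $n$ elements. Therefore $D_1\leq\cdots\leq D_m\leq D$.

The vector $G_j:=\sum_{i\leq j}w_i\nabla f_i$ belongs to $W_j$, and $\|G_j\|\leq\|v\|+m\omega_{j+1}$. Since $W_j=\sum_{i\in J_j}V_i$, the function $\max_{i\in J_j}\|P_i\cdot\|$ is a norm on $W_j$. By item $i$ of Lemma~\ref{lem:arc}, the orthogonal projection of $h$ onto $W_j$ thus has length $\lesssim\max_{i\in J_j}r_i$. Consequently,
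\begin{equation}\label{eq:partial}
\sum_{i\leq j}w_iE_i=\langle G_j,h\rangle\lesssim(\|v\|+\omega_{j+1})\max_{i\in J_j}r_i .
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
\omega_{j+1}\gtrsim g^{1-1/D_j},\qquad j=1,\ldots,m.
\end{equation}
Suppose that this holds for all indices smaller than $j$, and let $i\in J_j$ attain the maximum in (\ref{eq:partial}). There are two cases.

\begin{itemize}
\item[{\bf a)}] If $i=1$, item $iv$ of Lemma~\ref{lem:arc} gives $w_1E_1\gtrsim r_1g^{1-1/D_1}$.
\item[{\bf b)}] If $i>1$, items $ii$ and $iii$ of Lemma~\ref{lem:arc} give
\[
w_1E_1+w_iE_i\gtrsim g+\omega_ir_i^{\hat d_i}\geq r_i\,g^{1-1/\hat d_i}\,\omega_i^{1/\hat d_i}\gtrsim r_i\,g^{1-1/D_i}.
\]
The last step uses (\ref{eq:claim}) for the index $i-1$, together with $D_i=\hat d_iD_{i-1}$.
\end{itemize}
In both cases, (\ref{eq:partial}) yields
\[
\|v\|+\omega_{j+1}\gtrsim g^{1-1/D_i}\geq g^{1-1/D_j}.
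\]
By (\ref{eq:small}) and $D_j\leq D$, we have $\|v\|=o(g^{1-1/D_j})$. This proves (\ref{eq:claim}). For $j=m$, however, (\ref{eq:claim}) contradicts $\omega_{m+1}=0$.
\end{proof}

\begin{remark}
For $m=1$, Theorem~\ref{thm:grad} says that a quasi-convex polynomial of degree $d$ satisfies the \L ojasiewicz gradient inequality above the level $f(\bar x)$ with exponent $1-1/d$, in every dimension. For comparison, the error bound of \cite{Li} for convex polynomials corresponds to the exponent $1-1/((d-1)^n+1)$, and the estimate of D'Acunto and Kurdyka \cite{DK} for arbitrary polynomials is $1-1/(d(3d-3)^{n-1})$.
\end{remark}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Under Assumption P, let $\{x^k\}$ be an infinite sequence generated by Method~\ref{method} that has an accumulation point $\bar x$. Put $g_k:=\min_{i\in I}(f_i(x^k)-f_i(\bar x))$. Then $D\geq2$, the point $\bar x$ is critical, and:
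\begin{itemize}
\item[i)] $x^k\to\bar x$, and $\|x^k-\bar x\|\leq\sum_{j\geq k}\|x^{j+1}-x^j\|=O(g_k^{1/D})$;
\item[ii)] if $D=2$, then $\|x^k-\bar x\|=O(\lambda^k)$ for some $\lambda\in(0,1)$;
\item[iii)] if $D\geq3$, then
\[
\|x^k-\bar x\|=O\big(k^{-\frac1{D-2}}\big),\qquad g_k=O\big(k^{-\frac D{D-2}}\big),\qquad\min_{j\leq k}\|v(x^j)\|=O\big(k^{-\frac{D-1}{D-2}}\big).
\]
\end{itemize}
The constants may depend on $F$, $\beta$, $\sigma$ and the sequence.
\end{theorem}
\begin{proof}
Each sequence $\{f_i(x^k)\}$ is strictly decreasing, so it converges to $f_i(\bar x)$. Thus $g_k>0$ and $g_k\to0$. Applying (\ref{eq:armijo}) and (\ref{eq:approx}) to an index that attains $g_k$, we obtain
\begin{equation}\label{eq:decrease}
g_k-g_{k+1}\geq\frac{\beta t_k}2\Big(\|v^k\|^2+(1-\sigma)\|v(x^k)\|^2\Big)\geq\beta\sqrt{1-\sigma}\,\|v(x^k)\|\,\|x^{k+1}-x^k\|.
\end{equation}
Let $\rho$ be given by Theorem~\ref{thm:grad}. By (\ref{eq:grad}), (\ref{eq:decrease}) and the concavity of $t\mapsto t^{1/D}$, there is $C>0$ such that
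\[
\|x^{k+1}-x^k\|\leq C\big(g_k^{1/D}-g_{k+1}^{1/D}\big)\qquad\text{whenever }\|x^k-\bar x\|<\rho .
\]
Choose $k_0$ with $\|x^{k_0}-\bar x\|+Cg_{k_0}^{1/D}<\rho$. By induction, $\|x^k-\bar x\|<\rho$ for all $k\geq k_0$. Summing the last display proves item $i$.

By item $i$ of Lemma~\ref{lem:step}, all the segments $[x^k,x^k+v^k]$ lie in one ball. Item $ii$ of that lemma then shows that $\inf_kt_k>0$. So (\ref{eq:decrease}) and (\ref{eq:grad}) give constants $a,b>0$ with
\begin{equation}\label{eq:rec}
g_k-g_{k+1}\geq a\|v(x^k)\|^2\geq b\,g_k^{2-2/D},\qquad k\geq k_0.
\end{equation}
In particular, $v(\bar x)=0$, and $D=1$ is impossible. If $D=2$, then $g_k$ decreases geometrically, which gives item $ii$.

If $D\geq3$, put $\eta:=1-2/D$. The convexity of $t\mapsto t^{-\eta}$ and (\ref{eq:rec}) imply
\[
g_{k+1}^{-\eta}-g_k^{-\eta}\geq\eta\,g_k^{-\eta-1}(g_k-g_{k+1})\geq\eta b,\qquad k\geq k_0.
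\]
Hence $g_k=O(k^{-1/\eta})$, which is the second estimate of item $iii$. The first now follows from item $i$. The third follows from $a\sum_{j=k}^{2k}\|v(x^j)\|^2\leq g_k$.
\end{proof}

\begin{remark}
An accumulation point exists under the hypotheses of \cite[Theorem 5.2]{BCOS}, namely, when the directions are scalarization compatible and some $y$ satisfies $F(y)\preceq F(x^k)$ for all $k$. So Theorem~\ref{thm:upper} supplies a rate for that result in the polynomial case. An accumulation point also exists, for arbitrary $\sigma$-approximate directions, when $\{x:F(x)\preceq F(x^0)\}$ is bounded.
\end{remark}

\subsection{Lower Bound}

Fix $\beta\in(0,1)$, a dimension $n$ and degrees $d_1,\ldots,d_m$ with $D\geq3$. Take a set $J$ that attains the maximum in Definition~\ref{def:D}, and delete from it any index of degree $1$. After renumbering, $J=\{1,\ldots,s\}$, where $s\leq n$, $d_1\geq2$, the degrees $d_2,\ldots,d_s$ are even, and $D=d_1\cdots d_s$. Put
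\[
\bar d:=\max_{i\in I}d_i,\qquad\varepsilon:=1/\bar d,\qquad\kappa:=(1-\beta)/(4\bar d^{\,2}),
\]
and define, for $z\in\mathbb{R}^n$,
\begin{equation}\label{eq:example}
\begin{aligned}
f_1(z)&:=\kappa z_1^{d_1},\\
f_j(z)&:=\kappa\big(z_j^{d_j}-z_{j-1}\big),&&2\leq j\leq s,\\
f_i(z)&:=\kappa\big(z_s+z_s^{d_i}\big),&&s<i\leq m.
\end{aligned}
\end{equation}
The criteria of even degree are convex, and those of odd degree are increasing functions of one coordinate. So Assumption P holds with the prescribed degrees. We work in the set
\[
Q:=\{z\in\mathbb{R}^n:0<z_j\leq\varepsilon,\ j=1,\ldots,s\}.
\]
On its closure $\overline Q$, the numbers $p_j(z):=d_jz_j^{d_j-1}$, $j\leq s$, satisfy $0\leq p_j(z)\leq\bar dz_j\leq1$. The eigenvalues of every Hessian $\nabla^2f_i$ lie in $[0,\kappa\bar d^{\,2}]$ there.

\begin{lemma}\label{lem:example}
The criteria (\ref{eq:example}) have the following properties:
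\begin{itemize}
\item[i)] for $z\in\overline Q$ we have $\|v(z)\|\leq\kappa\,p_1(z)\cdots p_s(z)$, and $z$ is critical if and only if $z\notin Q$;
\item[ii)] every sequence of Method~\ref{method} that starts in $Q$ is infinite, stays in $Q$ and has $t_k=1$ for all $k$; each step decreases each of the first $s$ coordinates, by at most half of its value;
\item[iii)] for $z\in Q$ and $j\leq s$,
\[
\tfrac12\|v(z)\|^2\leq f_j(z)-f_j(z+v(z))\leq\|v(z)\|^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $e_1,\ldots,e_n$ be the canonical basis and $e_0:=0$. Then $\nabla f_j=\kappa(p_je_j-e_{j-1})$ for $j\leq s$, and so
\[
\sum_{j=1}^sp_1\cdots p_{j-1}\,\nabla f_j=\kappa\,p_1\cdots p_s\,e_s .
\]
The coefficients on the left are nonnegative, and the first equals $1$. Dividing by their sum proves the bound in item $i$. It also shows that the points of $\overline Q\setminus Q$ are critical.

Let $z\in Q$. The first $s$ gradients are linearly independent, so they admit a common descent direction $u$. Any such $u$ satisfies $p_1u_1<0$ and $p_ju_j<u_{j-1}$ for $2\leq j\leq s$, whence
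\begin{equation}\label{eq:sign}
u_1,\ldots,u_s<0 .
\end{equation}
It is therefore a descent direction for the remaining criteria too, and item $i$ is proved.

If $x^k=z\in Q$, then $v^k$ satisfies (\ref{eq:sign}). By Lemma~\ref{lem:step} and item $i$,
\[
\|v^k\|\leq2\kappa p_j(z)\leq2\kappa\bar dz_j\leq z_j/2,\qquad j\leq s.
\]
Thus $[x^k,x^k+v^k]\subset Q$. Since $\kappa\bar d^{\,2}\leq1-\beta$, Lemma~\ref{lem:step} gives $t_k=1$. This proves item $ii$.

For item $iii$, let $u=-\sum_{j\leq s}w_j\nabla f_j(z)\neq0$ be the steepest descent direction of the first $s$ criteria alone. Their gradients have pairwise nonpositive inner products. If some $w_j$ were zero, we would get $\langle\nabla f_j(z),u\rangle\geq0$, contrary to (\ref{eq:char}). So all the weights are positive, and
\begin{equation}\label{eq:active}
\langle\nabla f_j(z),u\rangle=-\|u\|^2,\qquad j\leq s.
\end{equation}
For $i>s$, it follows from (\ref{eq:sign}) and $p_s\leq1$ that
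\[
\langle\nabla f_i(z),u\rangle\leq\kappa u_s\leq\kappa p_su_s\leq\langle\nabla f_s(z),u\rangle=-\|u\|^2 .
\]
Hence $u=v(z)$ by (\ref{eq:char}). Item $iii$ now follows from (\ref{eq:active}), Taylor's formula and the bound on the Hessians.
\end{proof}

The origin is only one of the critical points in $\overline Q$, and we must show that the exact method can converge to it. We use a topological argument.

\begin{proposition}\label{prop:origin}
For the criteria (\ref{eq:example}), there is $x^0\in Q$ from which Method~\ref{method} with exact directions converges to $0$.
\end{proposition}
\begin{proof}
Identify $Z:=[0,\varepsilon]^s$ with a subset of $\overline Q$ by setting the other coordinates to zero. By Lemma~\ref{lem:example}, the exact method iterates the continuous map $T(z):=z+v(z)$ of $Z$ into itself. This map fixes the points with a zero coordinate and preserves $Z\cap Q$. Each orbit is nonincreasing in every coordinate. It therefore converges to a fixed point of $T$, which has a zero coordinate.

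Put $\Phi:=(f_1,\ldots,f_s)$, and consider the closed convex cone
\[
\mathcal C:=\{y\in\mathbb{R}^s_+:\ y_i\leq2y_j\ \text{ for all } i,j\}.
\]
Item $iii$ of Lemma~\ref{lem:example} implies
\begin{equation}\label{eq:cone}
\Phi(T^lz)-\Phi(T^kz)\in\mathcal C,\qquad z\in Z,\quad0\leq l\leq k.
\end{equation}
We also have
\begin{equation}\label{eq:zero}
z\in Z,\quad\Phi(z)\in\mathcal C,\quad\min_{j\leq s}z_j=0\quad\Longrightarrow\quad z=0 .
\end{equation}
Indeed, $\Phi(z)\succeq0$ gives $z_{j-1}\leq z_j^{d_j}$ for $2\leq j\leq s$, so $z_1=0$ and $f_1(z)=0$. By the definition of $\mathcal C$, we get $\Phi(z)=0$, and then $z=0$.

Let $\Sigma:=\{z\in Z:\|z\|_1=\varepsilon\}$. For each $k$, the map $z\mapsto\varepsilon\,T^kz/\|T^kz\|_1$ sends this simplex continuously into itself and fixes its relative boundary. It must take the barycenter as a value. This is trivial if $s=1$. If $s\geq2$ and the barycenter were omitted, radial projection would give a retraction of $\Sigma$ onto its boundary, contrary to Brouwer's theorem. So there are $y^k\in\Sigma$ and $c_k>0$ with
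\[
T^ky^k=c_k(1,\ldots,1).
\]
Restrict $k$ to a subsequence along which $y^k$ converges to some $x^0\in\Sigma$. Put $x^l:=T^lx^0$ and $\bar x:=\lim_lx^l$.

For fixed $l$, the monotonicity of the orbits and the continuity of $T^l$ give
\[
\limsup_kc_k\leq\lim_k\min_{j\leq s}(T^ly^k)_j=\min_{j\leq s}(x^l)_j .
\]
The right side tends to $0$ as $l\to\infty$, because $\bar x$ has a zero coordinate. Hence $T^ky^k\to0$. Taking $z=y^k$ in (\ref{eq:cone}) and letting $k\to\infty$, we obtain $\Phi(x^l)\in\mathcal C$ for every $l$, and therefore $\Phi(\bar x)\in\mathcal C$. Now (\ref{eq:zero}) shows that $\bar x=0$. Since $x^0\neq0$, it also shows that $x^0\in Q$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\beta\in(0,1)$, $n$ and $d_1,\ldots,d_m$ be given, with $D\geq3$, and let $F$ be defined by (\ref{eq:example}). Then, for every $\sigma\in[0,1)$:
\begin{itemize}
\item[i)] some sequence of Method~\ref{method} starts in $Q$, uses only exact directions, and converges to $0$;
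\item[ii)] for every sequence of Method~\ref{method} that starts in $Q$ and converges to $0$, there is $c>0$ such that, for all $k\geq1$,
\[
\|x^k\|\geq c\,k^{-\frac1{D-2}},\qquad\min_{i\in I}f_i(x^k)\geq c\,k^{-\frac D{D-2}},\qquad\|v(x^k)\|\geq c\,k^{-\frac{D-1}{D-2}};
\]
\item[iii)] there are $c>0$ and nonempty open sets $O_K\subset Q$, $K\geq1$, all independent of $\sigma$, such that every sequence of Method~\ref{method} that starts in $O_K$ and has a limit $\bar x$ satisfies
\[
\|x^K-\bar x\|\geq c\,K^{-\frac1{D-2}}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Item $i$ is Proposition~\ref{prop:origin}. For the other items, we use the implication
\begin{equation}\label{eq:product}
z\in Q,\quad z_{j-1}\leq2z_j^{d_j}\ \ (2\leq j\leq s)\quad\Longrightarrow\quad2\kappa\,p_1(z)\cdots p_s(z)\leq C_0z_s^{D-1},
\end{equation}
where $C_0$ depends only on the degrees. It holds because each $z_j$ is then at most a constant times $z_s^{d_{j+1}\cdots d_s}$, and $\sum_{j=1}^s(d_j-1)d_{j+1}\cdots d_s=D-1$.

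In item $ii$ we have $F(x^k)\succ F(0)=0$, so (\ref{eq:product}) applies to every $x^k$. Let $\xi_k$ be the $s$-th coordinate of $x^k$. By Lemmas~\ref{lem:step} and \ref{lem:example},
\[
0<\xi_k-\xi_{k+1}\leq C_0\xi_k^{D-1},\qquad\xi_{k+1}\geq\xi_k/2 .
\]
The mean value theorem gives
\[
\xi_{k+1}^{2-D}-\xi_k^{2-D}\leq(D-2)\,\xi_{k+1}^{1-D}(\xi_k-\xi_{k+1})\leq(D-2)2^{D-1}C_0 .
\]
Summing proves the first estimate. The second then follows from item $i$ of Theorem~\ref{thm:upper}, and the third from Theorem~\ref{thm:grad}. All three quantities are positive, so finitely many initial indices affect only the constant.

For item $iii$, fix $a>0$ with $2a\leq\varepsilon$ and $C_0(2a)^{D-1}\leq a/2$. Put $\rho:=aK^{-1/(D-2)}$ and
\[
O_K:=\{z\in\mathbb{R}^n:\ \rho<z_s<2\rho,\quad z_j^{d_j}<z_{j-1}<2z_j^{d_j}\ \ (2\leq j\leq s)\}.
\]
This set is open and nonempty. It lies in $Q$, since $0<z_j\leq\varepsilon\leq1/2$ implies $2z_j^{d_j}\leq z_j$.

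Let $x^0\in O_K$, and define $\xi_k$ as above. The numbers $p_j(x^k)$ decrease with $k$. So, by (\ref{eq:product}) at $x^0$, every step has length at most $C_0(2\rho)^{D-1}$. Therefore
\[
\xi_K\geq\rho-KC_0(2\rho)^{D-1}\geq\rho/2 .
\]
The limit $\bar x\in\overline Q$ is critical, so one of its first $s$ coordinates vanishes. For $2\leq j\leq s$ we have $f_j(\bar x)\leq f_j(x^0)<0$, which forces $\bar x_{j-1}>0$. Hence $\bar x_s=0$, and $\|x^K-\bar x\|\geq\rho/2$.
\end{proof}

\begin{remark}
The sequence in item $i$ satisfies all the hypotheses of \cite[Theorem 5.2]{BCOS}: its directions are scalarization compatible, and the origin dominates all its terms. By item $ii$, none of the three exponents in Theorem~\ref{thm:upper} can be improved, even under those hypotheses. The exponent in (\ref{eq:grad}) cannot be lowered either, because along this sequence $\|v(x^k)\|=O(\xi_k^{D-1})=O(g_k^{1-1/D})$.
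\end{remark}

\begin{corollary}\label{cor:quad}
Let $\ell:=\min\{m,n\}\geq2$. For $m$ convex polynomials of degree two on $\mathbb{R}^n$, every infinite convergent sequence of Method~\ref{method} has error $O(k^{-1/(2^\ell-2)})$. For each $\beta$, this order is attained with exact directions by some such problem and starting point.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:upper} and \ref{thm:lower} with $D=2^\ell$.
\end{proof}

\section{Variational Rationality: Chains of Needs}\label{sec:var}

In this section, we read the example in the language of \cite{BCOS}. Take $m=n\geq2$ quadratic needs in (\ref{eq:example}). To reduce the first need, the agent must lower $z_1$. This aggravates the second need unless $z_2$ is lowered as well, which aggravates the third, and so on. Near the origin, each compensating change is much larger than the one that caused it. A small gain in the first need thus requires a long move in the last variable, and the quadratic exploration cost allows only very short moves.

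Along the sequence of Proposition~\ref{prop:origin}, Theorem~\ref{thm:upper} and (\ref{eq:product}) show that the steps have length $O(1/k)$. The distance to the set of critical points, which are the local exploration traps of \cite{BCOS}, is at most the first coordinate, and this is at most $\xi_k^{D/2}=O(k^{-1/2})$. By both measures the agent appears to have settled. Yet the distance to the final situation is still of order $k^{-1/(2^m-2)}$.

\section{Final Remarks}

We have found the exact worst-case order of convergence of the inexact steepest descent method on quasi-convex polynomial criteria, for sequences with an accumulation point. The constants in the upper bound come from compactness and curve selection, and are not explicit. The starting point that is slow at all iterations is obtained by a topological argument, and we do not claim that it is typical; the open sets in Theorem~\ref{thm:lower} depend on the horizon $K$. It would be interesting to know the best exponent valid for almost every starting point.

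\end{document}
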